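\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Toric mixture models and the limits of cumulant coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tree cumulants turn the mixture of two independence models into a toric variety. Khadam, Micha{\l}ek and Zwiernik extended this to monomial models given by simplicial complexes. We prove a converse that allows all holomorphic changes of coordinates. Suppose that a model is linearly normal and that its two-component mixture is locally identifiable outside codimension two. Then the mixture is toric near a smooth point of the model if and only if the model is a direct sum of simplicial models based at that point. Neither assumption can be omitted. As applications we decide when the mixture is toric for products of at least four arbitrary models, and for graphical models with four pairwise nonadjacent vertices. For $k\geq 3$ components and any model, we show that every equation of the mixture has at least $5\cdot 2^{k-3}$ terms in all coordinates centred at a point of the model.
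\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A model with a hidden variable can look much simpler after a nonlinear change of coordinates. A basic example is the mixture of two product distributions on $\{0,1\}^n$, whose moments are
$$
\mu_I\quad=\quad(1-t)\prod_{i\in I}a_i+t\prod_{i\in I}b_i,\qquad I\subseteq\{1,\ldots,n\}.
$$
This model is not toric in classical cumulants \cite{SZ}. Zwiernik \cite[Section 3.3]{Z} showed that one of his $L$-cumulant coordinate systems, the tree cumulants of a caterpillar, gives
\begin{equation}\label{eq:tree}
\mathfrak{t}_I\quad=\quad t(1-t)(1-2t)^{|I|-2}\prod_{i\in I}(b_i-a_i)\qquad\mbox{for }|I|\geq2,
\end{equation}
so that the model is defined by binomials. Micha{\l}ek, Oeding and Zwiernik \cite{MOZ} used this to cover the secant variety of every Segre variety by toric varieties. Khadam, Micha{\l}ek and Zwiernik \cite{KMZ} then treated all models parametrized by a set of monomials that is closed under taking divisors. We call these models \emph{simplicial}.

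One aim of \cite{Z} is to adapt the coordinates to the model at hand. It is therefore natural to ask which other mixtures become toric in well chosen coordinates. In this paper we show that, under two assumptions, the examples of \cite{KMZ} and their direct sums are the only ones.

We work in the following setting. A \emph{model} is an irreducible closed algebraic cone $M$ that spans a finite-dimensional complex vector space $W\neq0$. In statistics, $M$ is the Zariski closure of the multiples of a family of distributions. The \emph{mixture of $k$ components} is the secant variety
$$
\sigma_k(M)\quad:=\quad\overline{\{u_1+\cdots+u_k:\ u_1,\ldots,u_k\in M\}}.
$$
We say that it is \emph{toric at $p$} if it is defined near $p$ by binomials in some holomorphic coordinates. Every variety is toric at its smooth points, so we take $p\in M$, where the mixture collapses to one component. An obstruction at one distribution $p\in M$ rules out all $L$-cumulants, all other polynomial changes of coordinates, and all analytic changes that are regular at $p$.

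Our main result, Theorem~\ref{th:main}, concerns $k=2$. Assume that $M$ is linearly normal and that $(u,v)\mapsto u+v$ is locally injective outside a subset of codimension two in $M\times M$. Then $\sigma_2(M)$ is toric at a smooth point $p$ of $M$ if and only if $M$ is linearly isomorphic to a direct sum of simplicial models, with $p$ as base point. We draw three consequences from the theorem and its proof.
\begin{itemize}
\item[(1)] Among smooth projective varieties satisfying the two assumptions, the secant variety is toric at every point of the variety exactly for the Segre--Veronese varieties (Corollary~\ref{cor:SV}).
\item[(2)] Let at least four independent variables follow arbitrary models, each with at least one free parameter. The two-component mixture is toric at a smooth point exactly when every factor is simplicial there (Theorem~\ref{th:product}). No further assumption is needed.
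\item[(3)] Let a graph have four pairwise nonadjacent vertices. The two-component mixture of its graphical model is toric at a positive distribution of that model exactly when the graph is a clique star (Theorem~\ref{th:graph}).
\end{itemize}
We also construct two toric mixtures outside the simplicial class, which show that neither assumption can be omitted. We do not classify all models that violate the assumptions.

For $k\geq3$ there is a lower bound that holds for every model. In coordinates centred at a point of $M$, each equation of $\sigma_k(M)$ has at least $5\cdot2^{k-3}$ terms (Theorem~\ref{th:three}). Boolean cumulants attain this bound for $k=3$.

The closest earlier obstructions that we know of concern sufficiently positive embeddings of a smooth variety $X$. Chou and Song \cite{CS} showed that the secant variety has rational singularities exactly when $H^i(X,\cO_X)=0$ for all $i>0$. This excludes no rationally parametrized model. Olano and Raychaudhury \cite[Theorem D]{OR} showed that it has quotient singularities exactly when $X=\P^1$. Lie algebras of symmetries were used by Maraj and Pal \cite{MP} to exclude toric structures under \emph{linear} changes of coordinates. The nonlinear symmetries of a germ form an infinite-dimensional group, and the main step below converts a torus of such symmetries of the mixture into linear symmetries of the model. Our bound for $k\geq3$ adapts a halving argument of Medini and Shpilka \cite[Section 6.1]{MS}. For matrices of bounded rank in the standard coordinates, the shortest equations were found in \cite{DKW}.

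Section~\ref{sec:basic} collects the geometric facts that we need, and Section~\ref{sec:simplicial} characterizes simplicial models by their symmetries. We prove the main theorem in Section~\ref{sec:two} and the bound for more components in Section~\ref{sec:three}. Section~\ref{sec:stat} contains the statistical applications.

\section{Basic geometry}\label{sec:basic}

Throughout, $M\subseteq W$ is a model of dimension $d$ and $V=W^*$. For a smooth point $u\in M$ the tangent space $T_uM$ is a linear subspace of $W$ containing $u$. Its annihilator $V_u\subseteq V$ consists of the linear forms that vanish on $M$ to order at least two at $u$. We write $G(M)$ for the group of linear automorphisms of $W$ that preserve $M$. The normalization of the coordinate ring of $M$ is a graded domain $R=\bigoplus_{j\geq0}R_j$ with $R_0=\C$ and $V\subseteq R_1$. We put $\widetilde M=\operatorname{Spec}R$.

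We use some standard facts on tori (see \cite{CLS}). A torus acting on $M$ with finite kernel has dimension at most $d$, with equality exactly when it has a dense orbit. Suppose that the action is linear and has a dense orbit. Then $M$ has finitely many orbits. Since $M$ spans $W$, the weight spaces of $W$ are lines, and a point of the dense orbit has a nonzero component in each of them.

A \emph{branch} of a variety at a point is an irreducible component of its analytic germ. A model has only one branch at $0$, because the associated graded ring of its local ring is a domain. A vector field tangent to a variety is tangent to every branch. For normalization of germs and extension of holomorphic functions we refer to \cite{GR}. We also need the following result.

\begin{thm}[Seidenberg \cite{Sei}]\label{th:seid}
Every derivation of a Noetherian domain containing $\mathbb{Q}$ extends to a derivation of its integral closure.
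\end{thm}

By \emph{coordinates at $p$} we mean a biholomorphic map $z$ from a neighbourhood of $p$ in $W$ to an open subset of $\C^N$. They are \emph{centred} if $z(p)=0$. Coordinates on the hyperplane of total mass one extend to coordinates on $W$ by adding the total mass, so nothing is lost by working with cones.

\begin{defn}
A variety $S\subseteq W$ is \emph{toric at $p\in S$} if, in some coordinates at $p$, it coincides near $p$ with the common zero set of polynomials having at most two terms each.
\end{defn}

The coordinates in this definition need not be centred. The next lemma reduces to the case where they are.

\begin{lem}\label{lem:centre}
Let $S$ be toric at $p$ and let $Z$ be a branch of $S$ at $p$. In suitable centred coordinates, $Z$ is a branch of the closure of an orbit of a subtorus of $(\C^*)^N$ of dimension $\dim Z$.
\end{lem}
\begin{proof}
The solutions of a binomial system with a given support, if there are any, form a coset of a closed subgroup of a coordinate torus. Hence $Z$ is a branch of the closure $Y$ of an orbit of a subtorus $\T\subseteq(\C^*)^N$. Let $\T'$ be the identity component of the stabilizer of $p$ and write $\T=\T'\times\T''$, with $m=\dim\T''$. Choose $m$ coordinates that are nonzero at $p$ and have independent weights on $\T''$. Let $\Sigma$ be the affine space on which these coordinates take their values at $p$.

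The action $\T''\times\Sigma\to\C^N$ is locally biholomorphic at $(1,p)$, and the preimage of $Y$ is $\T''\times(Y\cap\Sigma)$. The dense orbit of $Y$ meets $\Sigma$ in finitely many $\T'$-orbits. So $Z$ is the product of $(\T'',1)\simeq(\C^m,0)$ and a branch of the closure of a $\T'$-orbit in $\Sigma$. The torus $\T'$ acts diagonally in the centred coordinates $z_j-z_j(p)$ of $\Sigma$, and $\C^m$ is an orbit closure of $(\C^*)^m$. Finally, replace $(\C^*)^m\times\T'$ by a subtorus complementary to the identity component of the stabilizer of the orbit.
\end{proof}

\section{Simplicial models}\label{sec:simplicial}

\subsection{Definition and cumulant coordinates}

Let $\Delta\subseteq\N^n$, $n\geq0$, be a finite set that contains $0$ and the unit vectors $e_i$ and is closed under decreasing coordinates. Define
$$
M_\Delta\quad:=\quad\overline{\{(y\,x^a)_{a\in\Delta}:\ y\in\C,\ x\in\C^n\}}\ \subseteq\ \C^\Delta.
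$$
We denote the coordinates by $\mu_a$. The \emph{base point} is given by $y=1$ and $x=0$. The \emph{direct sum} of models $M_j\subseteq W_j$ is their Cartesian product in $\bigoplus_jW_j$. In projective terms this is a join. In statistical terms, the summands are the conditional models given an observed variable.

\begin{defn}
A pair $(M,p)$ is \emph{simplicial} if a linear isomorphism takes $M$ to some $M_\Delta$ and $p$ to its base point. It is a \emph{simplicial sum} if a linear isomorphism takes $M$ to some $M_{\Delta_1}\oplus\cdots\oplus M_{\Delta_e}$ and $p$ to the tuple of base points.
\end{defn}

The binary independence model corresponds to $\Delta=\{0,1\}^n$. More generally, the cone over a Segre--Veronese variety is simplicial at each nonzero point. Translations of $x$ and scalings of $x$ and $y$ act linearly on $M_\Delta$. Hence, if $(M,p)$ is a simplicial sum, then $p$ has an open $G(M)$-orbit, and $G(M)$ contains a torus that has a dense orbit and preserves $T_pM$.

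\begin{prop}[Khadam, Micha{\l}ek, Zwiernik {\cite[Theorem 2.8]{KMZ}}]\label{prop:KMZ}
If $(M,p)$ is a simplicial sum, then $\sigma_2(M)$ is toric at $p$.
\end{prop}
\begin{proof}
We recall the argument. The mixture of a direct sum is the direct sum of the mixtures, so let $M=M_\Delta$ and work in the chart $\mu_0=1$. Regard $a\in\Delta$ as a multiset. Its caterpillar tree cumulant $\mathfrak t_a$ is $\mu_a$ plus a polynomial in the $\mu_b$ with $b<a$, so the $\mathfrak t_a$ with $a\neq0$ are coordinates. By (\ref{eq:tree}), on the mixture $\mathfrak t_a=\lambda\varepsilon^a$ for $|a|\geq2$, where $\lambda=t(1-t)/(1-2t)^2$ and $\varepsilon$ is $1-2t$ times the difference of the two components. The parameters $\lambda$, $\varepsilon$ and the means $\mathfrak t_{e_i}$ are algebraically independent.
\end{proof}

\subsection{A characterization by symmetries}

The symmetries listed above characterize simplicial sums. The proof uses root vector fields in the sense of Demazure \cite{Dem}. The case $e=1$ is close to the description of additive actions on toric varieties by Arzhantsev and Romaskevich \cite{AR}.

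\begin{lem}\label{lem:recognize}
Let $q$ be a smooth point of $M$ with an open $G(M)$-orbit. Suppose that a torus $\T\subseteq G(M)$ has a dense orbit in $M$ and preserves $T_qM$. Then $(M,q)$ is a simplicial sum with $e=\dim\T q$ summands.
\end{lem}
\begin{proof}
Identify the dense orbit with $\T$. Then $V$ has a basis $A$ of distinct characters. Invert the elements of $A$ that are nonzero at $q$, and let $\Lambda$ be the group that they generate. We obtain an affine toric variety whose closed orbit is $\T q$. It is smooth along this orbit and hence everywhere. So its coordinate ring is $\C[\Lambda][x_1,\ldots,x_{d-e}]$, where $\Lambda$ has rank $e$ and the $x_i$ are characters vanishing at $q$.

The space $V_q$ is $\T$-stable, so it is spanned by the elements of $A$ that it contains. These are the elements of degree at least two in $x$. Thus exactly $d$ elements of $A$ have degree at most one. At least $e$ have degree zero, since they generate $\Lambda$. For each $i$ at least one lies in $\Lambda x_i$, since the differentials of $A$ span the cotangent space at $q$. It follows that the elements of degree zero form a basis $y_1,\ldots,y_e$ of $\Lambda$, and that
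\begin{equation}\label{eq:one}
|A\cap\Lambda x_i|\,\,=\,\,1\qquad\mbox{for every }i.
\end{equation}

The Lie algebra of $G(M)$ acts by derivations and is spanned by $\T$-eigenvectors. Since the orbit of $q$ is open, for each $i$ some eigenvector $\eta_i$ satisfies $(\eta_ix_i)(q)\neq0$. The eigenfunction $\eta_ix_i$ is then a multiple of an element of $\Lambda$, so the weight of $\eta_i$ has exponent $-1$ in $x_i$. No nonzero regular eigenfunction has a negative exponent in $x_i$. Therefore $\eta_i$ kills $\Lambda$ and all $x_l$ with $l\neq i$. After replacing each $x_i$ by $x_i/\eta_ix_i$ and rescaling $A$, we have $\eta_i=\partial/\partial x_i$.

So $V$ is stable under all $\partial/\partial x_i$. Hence each element of $A$ has the form $y_jx^a$, and each set $\Delta_j=\{a:\,y_jx^a\in A\}$ is closed under decreasing coordinates. By (\ref{eq:one}), each variable $x_i$ occurs in exactly one $\Delta_j$. Scaling so that $y_j(q)=1$ finishes the proof.
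\end{proof}

\section{Mixtures of two components}\label{sec:two}

We consider two conditions on a model. Each is assumed only where we say so.
\begin{itemize}
\item[(I)] There is a closed algebraic subset $B\subseteq M\times M$ of codimension at least two such that every point outside $B$ has a Euclidean neighbourhood in $M\times M$ on which $(u,v)\mapsto u+v$ is injective.
\item[(N)] The model is \emph{linearly normal}, that is, $V=R_1$.
\end{itemize}
Condition (I) asks for local identifiability outside codimension two. Local injectivity holds at every pair of smooth points with $T_uM\cap T_vM=0$. For the cone over a normal projective variety, (N) says that the embedding is given by a complete linear system.

\begin{rem}\label{rem:nocone}
Under (I), $\sigma_2(M)$ has dimension $2d$ and $T_uM\cap T_vM=0$ for general $u,v$. In particular no nonzero constant vector field is tangent to $M$. If moreover $M=\bigoplus_jM_{\Delta_j}$, then no summand is a linear space, and every variable $x_i$ divides some monomial of degree two. Indeed, the coordinate of a variable that occurs only linearly is free on $M$.
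\end{rem}

\begin{thm}\label{th:main}
Let $M$ satisfy (I) and (N), and let $p$ be a smooth point of $M$. Then $\sigma_2(M)$ is toric at $p$ if and only if $(M,p)$ is a simplicial sum.
\end{thm}

\subsection{Lifting the symmetries of a mixture}

We look at mixtures $u+v$ with $u$ close to $p$ and $v$ of small weight. Identifiability lets a symmetry of the mixture act on the two components separately. To first order in the weight, it then acts on the whole family of possible second components.

\begin{lem}\label{lem:lift}
Let $M$ satisfy (I) and let $p$ be a smooth point of $M$. Let $Z$ be a branch of $\sigma_2(M)$ at $p$ containing the image of the irreducible germ $(M\times M,(p,0))$ under addition. Let $\xi$ be a holomorphic vector field on a neighbourhood of $p$ in $W$ that is tangent to $Z$. Then $\xi$ is tangent to $M$ near $p$. Moreover, for $u\in M$ near $p$ there are degree-preserving derivations $D_\xi(u)$ of $R$, holomorphic in $u$ and linear in $\xi$, such that
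\begin{equation}\label{eq:key}
D_\xi(u)\,\ell\quad=\quad\ell\circ d\xi_u\qquad\mbox{for all }\ell\in V_u.
\end{equation}
Here $d\xi_u\in\operatorname{End}(W)$ is the Jacobian of $\xi$ in linear coordinates.
\end{lem}
\begin{proof}
Let $\Omega=U\times\Omega'$ be a small neighbourhood of $(p,0)$ in $M\times\widetilde M$, with $U$ smooth, and let $\varphi:\Omega\to Z$ be induced by addition. The space $\Omega$ is normal. At a point $\omega$ that does not lie over $B$, the germ of $\varphi$ is finite and generically injective. Its image is irreducible of dimension $2d$, so it is a branch of $Z$ at $\varphi(\omega)$, and $\varphi$ is the normalization of this branch. By Theorem~\ref{th:seid}, $\xi$ lifts to a vector field near $\omega$. The lifts are unique, so they glue. Holomorphic functions on a normal space extend across analytic subsets of codimension two. Hence we obtain a vector field $\widetilde\xi$ on all of $\Omega$ with $\widetilde\xi(f\circ\varphi)=(\xi f)\circ\varphi$.

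Let $\alpha(u,v)\in T_uM$ be the component of $\widetilde\xi$ along $U$. Regard elements of $R$ as functions of the second variable. Taking $f=\ell\in V$ gives
\begin{equation}\label{eq:lift}
\ell(\alpha(u,v))+(\widetilde\xi\ell)(u,v)\quad=\quad\ell(\xi(u+v)).
\end{equation}
A holomorphic function on $\Omega$ expands into components in $\cO(U)\otimes R_j$, $j\geq0$. For $r\in R_j$ let $D^{(i)}(u)\,r$ be the component of degree $j+i$ of $\widetilde\xi r$, evaluated at $u$. By the Leibniz rule, $D^{(i)}(u)$ is a derivation of $R$ of degree $i$.

The restriction of $D^{(-1)}(u)$ to $V$ defines a constant vector field tangent to $M$, so it vanishes by Remark~\ref{rem:nocone}. The part of (\ref{eq:lift}) of degree zero now reads $\xi(u)=\alpha(u,0)\in T_uM$. If $\ell\in V_u$, the first term of (\ref{eq:lift}) vanishes for all $v$. The part of degree one is then (\ref{eq:key}) with $D_\xi=D^{(0)}$.
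\end{proof}

\begin{prop}\label{prop:tori}
Let $M$ satisfy (I), and let $\sigma_2(M)$ be toric at a smooth point $p$ of $M$. Then there are a connected smooth neighbourhood $U$ of $p$ in $M$, a torus $\T$ of dimension $d$, and actions $\rho_u$ of $\T$ on the graded algebra $R$, depending holomorphically on $u\in U$, such that each $\rho_u$ has finite kernel and preserves $V_u$.
\end{prop}
\begin{proof}
Take $Z$ as in Lemma~\ref{lem:lift}. By Lemma~\ref{lem:centre}, in some coordinates $z$ it is a branch of an orbit closure $Y$ of a diagonal torus of dimension $2d$. Apply Lemma~\ref{lem:lift} to the vector fields of this torus, on a common connected neighbourhood $U$.

We first find $\T$. Since $Y$ has finitely many orbits, one orbit $O$ contains a dense open subset of $U$, and so $\dim O\geq d$. The vector fields of the torus span the tangent spaces of $O$ and are tangent to $U$, so $\dim O=d$. Let $\T$ be the identity component of the stabilizer of the points of $O$. It has dimension $d$ and fixes $U$ pointwise.

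Let $\xi\in\operatorname{Lie}\T$ and $u\in U$. Since $\xi(u)=0$, the Jacobian $d\xi_u$ is conjugate, by $dz_u$, to the diagonal matrix that defines $\xi$. So the operators $\ell\mapsto\ell\circ d\xi_u$ on $V$ commute and are diagonalizable. Their eigenvalues are integers when $\xi$ is \emph{integral}, that is, generates a cocharacter. Since $\xi$ vanishes on $U$, they map $V$ into $V_u$. A nonzero diagonalizable operator is nonzero on its image, so for $\xi\neq0$ the restriction to $V_u$ is nonzero. By (\ref{eq:key}), this restriction is $D_\xi(u)|_{V_u}$.

Next we transfer these properties from $V_u$ to $R$. By Remark~\ref{rem:nocone} there is a proper analytic subset of $U$, with complement $U^\circ$, such that the projection $M\to W/T_uM$ is generically finite for $u\in U^\circ$. For such $u$, the ring $R$ is algebraic over the subalgebra generated by $V_u$. Hence a derivation of $R$ that kills $V_u$ is zero. This applies to the commutators of the $D_\xi(u)$ and to their nilpotent Jordan parts, which are again derivations. So for $u\in U^\circ$ the $D_\xi(u)$ commute and are diagonalizable.

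For integral $\xi$ and $u\in U^\circ$ the eigenvalues are rational. To see this, let $r\in R$ have eigenvalue $\lambda$, and take a nontrivial relation $\sum_i a_ir^i=0$ with coefficients in the subalgebra generated by $V_u$. After projecting to one eigenspace we may assume that the nonzero $a_i$ are eigenvectors with integer eigenvalues, and that all terms have the same eigenvalue. At least two terms are nonzero, so $(i-j)\lambda\in\Z$ for some $i\neq j$.

Choose $m$ such that $E=R_1\oplus\cdots\oplus R_m$ generates $R$. For integral $\xi$, the characteristic polynomial of $D_\xi(u)|_E$ is continuous in $u$ and has rational coefficients on the connected dense set $U^\circ$. So it is constant on $U$. Its squarefree part annihilates $D_\xi(u)|_E$ on $U^\circ$, and hence on $U$. Commutation also extends by continuity. Let $\xi_1,\ldots,\xi_d$ be a basis of the integral vectors and let $c$ be a common denominator of their eigenvalues on $E$. Then, for every $u\in U$,
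$$
\rho_u(e^{t_1},\ldots,e^{t_d})\quad:=\quad\exp\Big(c\sum_{i=1}^dt_iD_{\xi_i}(u)\Big)
$$
defines an algebraic action of $\T$ on $R$. It preserves $V_u$. No nontrivial cocharacter acts trivially on $V_u$, so the kernel is finite.
\end{proof}

\subsection{The classification}

Condition (N) is needed only to make these actions linear on $W$. We separate this step, because in Section~\ref{sec:stat} linearity will come from another source.

\begin{prop}\label{prop:linear}
In the situation of Proposition~\ref{prop:tori}, suppose that every $\rho_u$ preserves $V$. Then $(M,p)$ is a simplicial sum.
\end{prop}
\begin{proof}
Each $\rho_u$ now gives a homomorphism $\T\to G(M)$ with finite kernel. It has a dense orbit in $M$ and preserves $T_uM$. Multiplicities of weights are constant in a continuous family, so the weights of $\rho_u$ on $W$ and on $T_uM$ do not depend on $u$.

Choose a point in the dense orbit of $\rho_p$ and a point in the dense orbit of $\rho_u$. Their weight components form two bases of $W$ indexed by the same weights. Let $g_u$ be the linear map that sends the first basis to the second. It intertwines the actions and matches their dense orbits. Hence $g_u\in G(M)$ and $g_uT_pM=T_uM$. This shows that $g_u^{-1}u$ lies in
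$$
F\quad:=\quad\{q\in M\mbox{ smooth}:\ T_qM=T_pM\}.
$$
The set $F$ is stable under $\rho_p$, so it is a finite union of orbits. Thus $U$ is covered by the $G(M)$-orbits of finitely many points of $F$. One of these points, say $q$, has an open orbit. By Lemma~\ref{lem:recognize} we may assume that $M=\bigoplus_jM_{\Delta_j}$ and that $q$ is the tuple of base points.

It remains to locate $p$. In each summand, the coordinates $\mu_a$ with $|a|\geq2$ vanish on $T_qM=T_pM$, and in particular at $p$. Given a variable $x_l$, Remark~\ref{rem:nocone} provides an exponent $a=e_i+e_l$ in the same summand. The vector field $\partial/\partial x_i$ is tangent to $M$ at $p$, so $\partial\mu_a/\partial x_i$ vanishes at $p$. This is a positive multiple of $\mu_{e_l}$. Hence each component of $p$ is a multiple of the base point. The multiple is nonzero, because a cone that is smooth at $0$ is a linear space. Rescaling the summands takes $q$ to $p$.
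\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
One direction is Proposition~\ref{prop:KMZ}. For the other, the actions of Proposition~\ref{prop:tori} preserve $R_1=V$, so Proposition~\ref{prop:linear} applies.
\end{proof}

\subsection{Geometric applications and examples}

Let $M$ be the cone over a smooth projective variety $X$ of dimension at least two. Condition (I) holds if the embedding is $3$-very ample, because tangent spaces at distinct points of $X$ are then disjoint. So the next result covers all sufficiently ample complete embeddings of such varieties.

\begin{cor}\label{cor:SV}
Let $M$ be the cone over a smooth projective variety $X$, and assume (I) and (N). Then $\sigma_2(M)$ is toric at every nonzero point of $M$ if and only if $X$ is a Segre--Veronese variety.
\end{cor}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:KMZ}. Conversely, by Theorem~\ref{th:main} every nonzero point has an open $G(M)$-orbit. Let $K$ be the identity component of the image of $G(M)$ in ${\rm PGL}(W)$. It acts transitively on $X$ and has rank $\dim X$. Its radical has a fixed point by Borel's theorem, so it acts trivially. Thus $K$ is semisimple and $X=\prod_iK_i/P_i$, with $K_i$ simple and $P_i$ proper parabolic.

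The dimension of $K_i/P_i$ is at least the number of positive roots involving a certain simple root $\beta$. Summing simple roots along the paths from $\beta$ in the Dynkin diagram gives $\operatorname{rank}K_i$ such roots. Since $\dim X=\operatorname{rank}K$, there are no others, and the highest root is one of them. So the diagram has type $A$, the node $\beta$ is an end, and $K_i/P_i$ is a projective space. By (N), $X$ is a Segre--Veronese variety.
\end{proof}

\begin{exmp}
Manivel and Micha{\l}ek \cite{MM} applied cumulant methods to secants of Grassmannians. Let $3\leq m\leq n-3$ and $n\geq7$. In the Pl\"ucker embedding of ${\rm Gr}(m,n)$, the tangent spaces at $E$ and $E'$ meet exactly when $\dim E\cap E'\geq m-2$. This has codimension $(m-2)(n-m-2)\geq2$, so (I) holds. By Corollary~\ref{cor:SV} and homogeneity, the secant variety is toric at no point of the Grassmannian.
\end{exmp}

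We now show that both conditions in Theorem~\ref{th:main} are needed. First, (I) cannot be replaced by generic identifiability.

\begin{exmp}\label{ex:quadric}
Let $W$ be the space of symmetric $r\times r$ matrices $(s_{ij})$ of trace zero, where $r\geq5$, and let $M=\{xx^T:\,x^Tx=0\}$. This is the cone over the second Veronese embedding of a smooth quadric of dimension at least three. It satisfies (N), and no torus has a dense orbit in it. The column space of a general matrix $xx^T+yy^T$ contains exactly two isotropic lines. So the mixture is generically identifiable and has dimension $2r-2$.

Let $p=xx^T\neq0$. Two entries of $x$ are nonzero, say $x_1$ and $x_2$. Near $p$, a symmetric matrix is determined by its first row and by the Schur complement $c_{ij}=s_{ij}-s_{1i}s_{1j}/s_{11}$, where $i,j\geq2$. Its trace is $\sum_js_{1j}^2/s_{11}+\operatorname{tr}c$, which has nonzero derivative in $s_{12}$. So the $c_{ij}$ and the $s_{1j}$ with $j\neq2$ are coordinates on $W$. The $2\times2$ minors of $c$ define an irreducible germ of dimension $2r-2$ that contains the germ of $\sigma_2(M)$. The two germs are therefore equal, and $\sigma_2(M)$ is toric at $p$.
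\end{exmp}

Second, (N) cannot be dropped, even for a smooth projective variety.

\begin{exmp}\label{ex:twisted}
Let $M$ be the closure of the multiples of the vectors with entries
$$
x^iy^j\ \ (i+j\leq8,\ (i,j)\neq(4,4)),\qquad wx^iy^j\ \ (i+j\leq3),\qquad xz,\quad yz,\quad z+x^4y^4,
$$
and let $p$ be given by $x=y=z=w=0$. Replacing the last entry by $z$ gives a simplicial model $M'$ in the same space.

We claim that $\sigma_2(M)$ is toric at $p$. The span of the entries is stable under
$$
\partial_x+x^3y^4\partial_z,\qquad\partial_y+x^4y^3\partial_z,\qquad\partial_z,\qquad\partial_w.
$$
Let $\Sigma$ be the affine space through $p$ on which the entries $1,x,y,w$ and the last entry are constant. The four flows and scalar multiplication are transverse to $\Sigma$ at $p$. They give coordinates in which $\sigma_2(M)$ is $\C^5\times(\sigma_2(M)\cap\Sigma)$. They preserve the multiples of mixtures of two parameter points in $\C^4$, so such mixtures are dense in the slice near $p$. The same holds for $M'$, using translations. For a mixture in $\Sigma$, the means of $x$ and $y$ vanish, so shifting $z$ in both components by a constant changes only the last entry. Hence the two slices coincide near $p$, and the claim follows from Proposition~\ref{prop:KMZ}.

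To check (I), consider the cone
$$
\widehat M\quad=\quad\{(s\omega^8,t\omega^3,r\omega):\ \omega\in\C^3,\ s,t,r\in\C\}\ \subseteq\ S^8\C^3\oplus S^3\C^3\oplus\C^3
$$
over the projective bundle of $\mathcal E=\cO(8)\oplus\cO(3)\oplus\cO(1)$ on $\P^2$. With $\omega=e_0+xe_1+ye_2$, the model $M$ is the projection of $\widehat M$ from $\kappa=(f,0,-e_0)$, where $f$ is a nonzero multiple of $e_1^4e_2^4$. The middle catalecticant of $f$ has rank five, while that of a form $\omega^7a+\omega'^7a'$ has rank at most four. So $\kappa$ lies in no sum of two tangent spaces at nonzero points of $\widehat M$. The projection is therefore an isomorphism of projective varieties, and it keeps disjoint tangent spaces disjoint. Now take two points of $\widehat M$ with independent $\omega,\omega'$, both with $(s,t)\neq(0,0)$. The first two components of a common tangent vector vanish. This forces the third to be proportional to both $\omega$ and $\omega'$, so it vanishes too. The excluded pairs have codimension two, which proves (I).

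Finally, no torus in $G(M)$ has a dense orbit, so $M$ is not a simplicial sum. Such a torus would lift to a maximal torus of $G(\widehat M)$ fixing the line through $\kappa$. By conjugacy of maximal tori, the identity component of $G(\widehat M)$ would then move $\kappa$ to a coordinate axis. This group is generated by ${\rm GL}_3$ and the normal subgroup $\operatorname{Aut}\mathcal E$. An element of $\operatorname{Aut}\mathcal E$ sends $\kappa$ to $(cf,D_5f,c'e_0+D_7f)$, where $cc'\neq0$ and $D_j$ is a differential operator of order $j$ with constant coefficients. Since $D_7f\in\langle e_1,e_2\rangle$, the first and third components are both nonzero, and ${\rm GL}_3$ does not change this.
\end{exmp}

\section{Mixtures of three or more components}\label{sec:three}

In this section $M$ is an arbitrary model. We start with linear coordinates. The doubling step in the next proof is the argument of Medini and Shpilka \cite[Section 6.1]{MS}, written for secant varieties.

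\begin{lem}\label{lem:terms}
Let $r\geq2$ and let $x_1,\ldots,x_N$ be a basis of $V$. A nonzero polynomial in $x$ that vanishes on $\sigma_r(M)$ has at least $5\cdot2^{r-2}$ terms.
\end{lem}
\begin{proof}
Since $\sigma_r(M)$ is an irreducible cone spanning $W$, we may assume that the polynomial $f=\sum_{a\in A}c_ax^a$, with all $c_a\neq0$, is homogeneous and divisible by no variable. For $w\in\sigma_{r-1}(M)$ and $u\in M$ we have $f(w+tu)=0$ for all $t$. Since $M$ spans $W$, all first derivatives of $f$ vanish on $\sigma_{r-1}(M)$.

Let $r=2$ and take $y\in M$ with no zero coordinate. Then $\sum_ac_ay^a(1,a)=0$. So $A$ is affinely dependent and $|A|\geq m+2$, where $m$ is the dimension of its affine span. Let $b_1,\ldots,b_m$ be a basis of the linear span of $A-A$. Up to a unit, $f(y+w)$ is a power series in the $m$ functions $\sum_ib_{ji}\log(1+w_i/y_i)$, whose linear parts are independent. Its lowest form in $w$ is therefore a nonzero form in $m$ linear forms. This form vanishes on $M$, because $f(y+tu)=0$ for $u\in M$. If $m\leq2$, it is a constant times a product of linear forms, which is impossible. Hence $|A|\geq5$.

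Let $r\geq3$, and suppose that $x_1$ occurs in $f$. The polynomials $\partial f/\partial x_1$ and $f|_{x_1=0}$ are nonzero, and their numbers of terms add up to $|A|$. The first vanishes on $\sigma_{r-1}(M)$. Choose $u\in M$ with $x_1(u)=1$ and put $\pi(w)=w-x_1(w)u$. Then $\overline{\pi(M)}$ is a model in the hyperplane $x_1=0$, and $\sigma_{r-1}(\overline{\pi(M)})\subseteq\sigma_r(M)$. So the induction hypothesis applies to both polynomials.
\end{proof}

\begin{thm}\label{th:three}
Let $k\geq3$ and $p\in M$. In any coordinates centred at $p$, a nonzero convergent power series that vanishes on $\sigma_k(M)$ near $p$ has at least $5\cdot2^{k-3}$ terms. If $\sigma_k(M)\neq W$, then $\sigma_k(M)$ is toric at no point of $M$.
\end{thm}
\begin{proof}
The germ of $p+\sigma_{k-1}(M)$ at $p$ is irreducible, so it lies in a branch $Z$ of $\sigma_k(M)$. Let $z$ be centred coordinates and let $F(z)\neq0$ vanish on $Z$, with lowest form $f$ of degree $m$. For $w\in\sigma_{k-1}(M)$,
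$$
0\quad=\quad F(z(p+tw))\quad=\quad t^mf(dz_p(w))+O(t^{m+1}).
$$
The components of $dz_p$ form a basis of $V$. By Lemma~\ref{lem:terms}, already $f$ has at least $5\cdot2^{k-3}$ terms. If $\sigma_k(M)\neq W$ were toric at $p$, Lemma~\ref{lem:centre} would give centred coordinates in which a nonzero polynomial with at most two terms vanishes on $Z$.
\end{proof}

\begin{exmp}
The bound is attained for $k=3$, and no bound valid for all models grows faster than exponentially. Take $\Delta=\{0,\ldots,2k\}$, which gives the binomial model with $2k$ trials. In the chart $\mu_0=1$ the Boolean cumulants $b_j$, which are the $L$-cumulants of the interval partitions, are defined by $\sum_j\mu_js^j=(1-\sum_{j\geq1}b_js^j)^{-1}$. For a mixture of $k$ components the left side is $P/Q$, with $\deg P<k$, $\deg Q\leq k$ and $P(0)=1$. So $P\sum_jb_js^j=P-Q$ has degree at most $k$, which gives $\det(b_{i+j})_{1\leq i,j\leq k}=0$. This equation has at most $\binom{3k-2}{k}<8^k$ terms. For $k=3$ it is
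$$
b_2b_4b_6+2b_3b_4b_5-b_2b_5^2-b_3^2b_6-b_4^3\quad=\quad0.
$$
\end{exmp}

\section{Latent class models and graphical models}\label{sec:stat}

We now return to two components. In both applications we use the following observation.

\begin{lem}\label{lem:segre}
On pairs of rank one tensors, addition is locally injective at $(u,v)$ whenever the factors of $u$ and $v$ are non-proportional in at least three positions.
\end{lem}
\begin{proof}
Choose bases containing the factors of $u$ and $v$, up to scale. Each of the two tangent spaces is spanned by the basis tensors that differ from the given one in at most one position. These two sets of basis tensors are disjoint.
\end{proof}

\subsection{Latent class models with constrained factors}

Suppose that $n$ variables are independent given a binary hidden variable, and that the conditional distributions of the $i$th variable lie in a model $M_i\subseteq W_i$. The resulting model is $\sigma_2(M)$, where
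$$
M\quad=\quad\{u_1\otimes\cdots\otimes u_n:\ u_i\in M_i\}.
$$
Formula (\ref{eq:tree}) is the case $M_i=\C^2$.

\begin{thm}\label{th:product}
Let $n\geq4$, let $M_1,\ldots,M_n$ be models of dimension at least two, and let $p_i$ be a nonzero smooth point of $M_i$. Then $\sigma_2(M)$ is toric at $p=p_1\otimes\cdots\otimes p_n$ if and only if every $(M_i,p_i)$ is simplicial.
\end{thm}
\begin{proof}
If $M_i=M_{\Delta_i}$, then $M=M_{\Delta_1\times\cdots\times\Delta_n}$ and Proposition~\ref{prop:KMZ} applies.

Conversely, suppose that $\sigma_2(M)$ is toric at $p$. Lemma~\ref{lem:segre} applies to a pair in $M\times M$ unless one member is zero or the factors are proportional in at least $n-2\geq2$ positions. So (I) holds, and Proposition~\ref{prop:tori} gives actions $\rho_u$. We show that they preserve $V=\bigotimes_iV_i$, where $V_i=W_i^*$.

Let $X_i$ be the normalization of the projectivization of $M_i$, and let $E_i=H^0(X_i,\cO(1))\supseteq V_i$. Then $\operatorname{Proj}R=\prod_iX_i$ and $R_1=\bigotimes_iE_i$. The identity component of the automorphism group of a product of projective varieties is the product of those of the factors \cite[Section 4.2]{BSU}. Hence every element of a connected group of graded automorphisms of $R$ acts on $R_1$ as some $g_1\otimes\cdots\otimes g_n$. Note that
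\begin{equation}\label{eq:twofactors}
\ell_1\otimes\cdots\otimes\ell_n\in V_u\quad\mbox{if all }\ell_j\in V_j\mbox{ and }\ell_j(u_j)=0\mbox{ for two indices }j.
\end{equation}
So $V_i$ is the smallest subspace $E\subseteq E_i$ with $V_u\subseteq E\otimes\bigotimes_{j\neq i}E_j$. Since $\rho_u$ preserves $V_u$, it preserves each $V_i$, and hence $V$.

By Proposition~\ref{prop:linear}, $(M,p)$ is a simplicial sum. Thus $p$ has an open orbit under the identity component of $G(M)$. This group acts factorwise, so each $p_i$ has an open $G(M_i)$-orbit.

Next, $\rho_p$ fixes the line through $p$. Indeed, let $q=q_1\otimes\cdots\otimes q_n$ lie in its orbit, so that $T_qM=T_pM$, and suppose that $q_1\notin\C p_1$, say. Choose $w\in T_{q_2}M_2\setminus\C p_2$. The tensor $q_1\otimes w\otimes q_3\otimes\cdots\otimes q_n$ lies in $T_qM$, but by (\ref{eq:twofactors}) it is not annihilated by $V_p$. This is a contradiction.

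The $i$th factors of $\rho_p$, together with the scalars, therefore form a torus in $G(M_i)$ that has a dense orbit and moves $p_i$ only along its line. Lemma~\ref{lem:recognize} applies with $e=1$.
\end{proof}

For example, a factor with one free parameter must be linearly isomorphic to a binomial model.

\subsection{Graphical models}

Let $H$ be a graph on $\{1,\ldots,n\}$ and let $\cX=\prod_i\{0,\ldots,r_i-1\}$, with all $r_i\geq2$. Let $\cL\subseteq\C^\cX$ be spanned by the functions that depend only on the variables in one clique. The graphical model $M_H$ is the closure of the torus $O=\exp(\cL)$. It is the toric variety of the $0/1$ vectors $a_x$, $x\in\cX$, that record the states of the cliques. The lattice points of their convex hull are the $a_x$ themselves, so $M_H$ satisfies (N). We identify a face of this polytope with its set of states.

Following Alexandr, Coons and Sturma \cite{ACS}, we call $H$ a \emph{clique star} if removing the vertices adjacent to all other vertices leaves a disjoint union of cliques. They observed that mixtures of clique stars reduce to mixtures of independence models.

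\begin{lem}\label{lem:graphI}
If $H$ has four pairwise nonadjacent vertices, then $M_H$ satisfies (I).
\end{lem}
\begin{proof}
Let $J$ be a set of four such vertices. A \emph{slice} is a subset $s\subseteq\cX$ obtained by fixing the variables outside $J$. For $u\in M_H$ the restriction $u_s$ is a tensor with four factors and rank at most one. Taking the projective classes of these factors is a surjective homomorphism from $O$ to a product of four tori of positive dimension. So, outside a subset of codimension two in $O\times O$, Lemma~\ref{lem:segre} applies on every slice and addition is locally injective.

The other orbits in $M_H\times M_H$ of codimension less than two are, up to order, the sets $O\times O_F$, where $O_F$ is the orbit of a facet $F$. Take a general pair $(u,v)\in O\times O_F$, and nearby pairs in $M_H\times M_H$ with $u'+v'=u''+v''$. Write $u''=u'e^h$ with $h\in\cL$ small. We must show that $h=0$.

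Lemma~\ref{lem:segre} applies on every slice that meets $F$, so $h$ vanishes on all these slices. Suppose that $h\neq0$. Then $h$ is a multiple of the nonnegative function in $\cL$ whose zero set is $F$. So $F$ is a union of slices. Relabelling the states of a variable in $J$ then preserves $F$, and hence this function. Thus $h$ is constant on each slice.

Fix a slice $s$ disjoint from $F$. For each $i\in J$ choose $x,x'\in s$ that differ only in position $i$. Since $h(x)=h(x')$, the vector $a_x-a_{x'}$ lies in the rational span of $\{a_y:\,y\in F\}$. So for some $m\geq1$ the character $\chi_i(w)=(w_x/w_{x'})^m$ of $O$ is a Laurent monomial in the coordinates indexed by $F$. It extends continuously to the open set $O\cup O_F$. By generality, $\chi_i(u)\neq\chi_i(v)$ for all $i\in J$. It follows that each of $v'_s$ and $v''_s$ is either zero or non-proportional to $u'_s$ in all four positions.

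On the other hand, $v'_s=v''_s+cu'_s$ with $c=e^{h(s)}-1\neq0$. If $v''_s=0$, then $v'_s$ is a nonzero multiple of $u'_s$. If $v''_s\neq0$, then $v'_s$ has rank two. Both are impossible.
\end{proof}

\begin{thm}\label{th:graph}
Let $H$ have four pairwise nonadjacent vertices, and let $p\in M_H$ have no zero coordinate. Then $\sigma_2(M_H)$ is toric at $p$ if and only if $H$ is a clique star.
\end{thm}
\begin{proof}
For a clique star, $M_H$ is a direct sum of cones over Segre varieties, one for each joint state of the vertices adjacent to all others. So Proposition~\ref{prop:KMZ} applies.

Conversely, $p$ lies in $O$ and so is smooth. By Lemma~\ref{lem:graphI} and Theorem~\ref{th:main}, $M_H$ is linearly isomorphic to some $\bigoplus_jM_{\Delta_j}$. The diagonal tori of these two descriptions are maximal in $G(M_H)$, so they are conjugate. Hence there is a bijection between $\cX$ and $\bigsqcup_j\Delta_j$ that preserves the linear relations among the weights.

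Call two states \emph{linked} if they occur in a common relation $a_x+a_{x'}=a_y+a_{y'}$ with $\{x,x'\}\neq\{y,y'\}$. Each such relation involves only one $\Delta_j$. By Remark~\ref{rem:nocone}, the relations $a+0=(a-e_i)+e_i$ with $|a|\geq2$ connect all of $\Delta_j$. So the $\Delta_j$ are the classes of the equivalence relation generated by linking. The convex hull of $\Delta_j$ is simple at the vertex $0$. Relabellings of the states of the variables act transitively on $\cX$ and preserve linear relations. Therefore the convex hull of every class is a simple polytope, and so is each of its faces.

Let $i-j-k$ be an induced path in $H$, and suppose that some vertex $l\neq j$ is not adjacent to $j$. Consider the face $E$ on which $x_i,x_j,x_k\in\{0,1\}$ and all other variables are fixed. It is the join of two squares, one for each value of $x_j$. It has dimension five and six edges at each vertex, so it is not simple. However, the vertices of each square are linked. Two states that differ only in $x_j$ are also linked, through a square in the variables $j$ and $l$. So $E$ lies in one class, which is a contradiction.

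Thus the middle vertex of every induced path on three vertices is adjacent to all other vertices. After removing the vertices adjacent to all others, no such path remains, and the graph is a disjoint union of cliques.
\end{proof}

\begin{exmp}
A path with $n\geq7$ vertices has four pairwise nonadjacent vertices and is not a clique star. So the mixture of two inhomogeneous Markov chains of this length is not toric in any coordinates that are regular at some positive Markov chain. This holds even when all variables are binary. In contrast, the hidden Markov model with binary variables is toric in tree cumulants \cite[Section 6]{Z}.
\end{exmp}

\end{document}
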